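# Bounding the Information Advantage of Associative Short-Term Plasticity in Large Networks of Depressing Synapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Shimizu and Toyoizumi found in simulations that a network encodes more Fisher information when it learns release probabilities together with postsynaptic weights. We determine, up to universal constants, how large this advantage can be in the mean-field limit of their model with depressing synapses. The competitor learns weights on release probabilities that may be heterogeneous but cannot depend on the postsynaptic neuron. Let $\bar U\le 1/2$ be the release budget, $\tau_m\le\tau_d$ the membrane and recovery times, and $L=\ln\max(1,\nu_{\max}\tau_d)$, where $\nu_{\max}$ bounds the firing rates. At weak coupling, when depolarization increases information (as for the exponential nonlinearity), the largest ratio of information gains over all stimuli is of order $\bar U^{-1/2}+\min(\sqrt L,\tau_d/\tau_m)$. It is asymptotic to $(2/e)\sqrt L$ when $1/\bar U\ll L\ll(\tau_d/\tau_m)^2$. A traveling sawtooth on a ring gives the lower bound. The upper bound uses a single distribution of release probabilities, fixed before the stimulus is known. For recurrent sigmoid networks with any fixed coupling strength and trial duration, no finite increase in weight norm replaces associative plasticity for all stimuli. To match its information within $\delta$, however, a factor of order $[\ln(1/\delta)/(\bar U\ln\ln(1/\delta))]^{1/2}$ is necessary and sufficient as $\delta\to0$.

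## I. Introduction

A synapse can be strengthened on either side of the cleft. A postsynaptic change rescales every response. A change in release probability also alters how quickly vesicles are used up, and so redistributes transmission over a spike train [1, 2]. The finding that spine enlargement rapidly enhances presynaptic release [3] suggests that this second kind of change can be both fast and associative.

Shimizu and Toyoizumi [4] gave a normative theory of such associative short-term plasticity (STP). Building on Ref. [5], they derived Fisher-information gradients for the weight and the release probability of a depressing synapse. In a simulated ring, learning both parameters gave more information than learning weights at one common release probability. Benefits of adjusting synaptic dynamics have also been demonstrated numerically for filtering and classification [6, 7].

Other work points to the power of synaptic dynamics that are not learned. Diverse synapses provide a rich set of filters [8], and they can supply a temporal basis from which downstream weights select [9]. To our knowledge, neither line of work bounds the gap between the two strategies. We therefore ask how much more information associative STP can provide, on the most favorable stimulus, than the best non-associative arrangement of the same resources.

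We answer this question in the mean-field limit of the model of Ref. [4]. At weak coupling, provided that depolarization increases information, we find the largest ratio of gains up to universal constants, and we find its exact leading constant in the regime where it grows with firing rate (Theorem 1). For the rates and budget of Fig. 1 of Ref. [4], this largest ratio lies between 2.58 and 4.11. For recurrent sigmoid networks with fixed coupling and trial duration, we find the order of the weight increase that compensates for the loss of associativity, in the limit of small tolerance (Theorem 2). Each result consists of an explicit example and a matching bound for all stimuli.

## II. Model

### A. Neuron Model

We use the network of Poisson neurons of Ref. [4], with weights scaled by $1/N$, and take its $N\to\infty$ rate equations as our model. Neurons are labeled by positions $z$ on a ring. No rotational symmetry is assumed.

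A synapse is a triple $(z,z',U)$ of postsynaptic position, presynaptic position and release probability $U\in[0,1]$. A *release profile* $\pi$ is a joint law of this triple under which $z$ and $z'$ are independent and uniform. Brackets $\langle\cdot\rangle$ denote averages under $\pi$. Given weights $w(z,z',U)$, the membrane potentials and rates satisfy

$$u_z(t)=h_z(t,\theta)+\big\langle w\,v_U[\nu_{z'}](t)\,\big|\,z\big\rangle,\qquad \nu_z=g(u_z). \tag{1}$$

Here $h$ is the external input, $\theta$ is the encoded parameter, and $v_U[\nu]$ is the mean postsynaptic potential per unit weight. The activation is either exponential, $g(u)=g_ce^{\beta(u-u_c)}$, or sigmoid, $g(u)=g_M/(1+e^{-\beta(u-u_c)})$.

### B. Synapses with Short-Term Depression

For Poisson input at rate $\nu(t)$, the mean available resource $d$ and the potential $v_U$ obey [2, 4]

$$\dot d=\frac{1-d}{\tau_d}-U\nu d,\qquad v_U[\nu]=\epsilon*(U\nu d),\qquad \epsilon(t)=e^{-t/\tau_m}\Theta(t). \tag{2}$$

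We take the solution that is bounded in the past. This covers periodic steady states, and also a start from rest, for which $\nu=0$ at $t<0$. Variation of constants gives

$$d(t)=\mathbb E\,e^{-U\Lambda_t},\qquad \Lambda_t=\int_{t-\zeta}^t\nu(s)\,ds, \tag{3}$$

where $\zeta$ is an exponential random time with mean $\tau_d$.

We impose the resource constraints of Ref. [4], reading the release budget as an upper limit:

$$\langle w\rangle=0,\qquad \langle w^2\rangle\le C^2,\qquad \langle U\rangle\le\bar U. \tag{4}$$

Throughout, $0<\bar U\le1/2$ and $D:=\tau_d/\tau_m\ge1$. We distinguish three nested classes of profiles.

- An **associative** profile is any profile within the budget.
- A **non-associative** profile has $z$ independent of $(z',U)$. Its release probabilities may be adapted to the stimulus and to the presynaptic neuron.
- A **frozen** profile draws $U$ independently of $(z,z')$ from a law $\mu$ chosen without knowledge of the stimulus.

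Weights are learned in all three classes. The non-associative control of Ref. [4] is the frozen profile concentrated at $\bar U$.

### C. Fisher Information

The Fisher information per neuron is [4, 5]

$$J=\Big\langle\int_0^T h_z'(t)^2\,I(u_z(t))\,dt\Big\rangle,\qquad I=\frac{g'^2}{g},\qquad h'=\partial_\theta h. \tag{5}$$

To first order in the weights, coupling changes $J$ by $\langle wG\rangle$, where

$$G(z,z',U)=\int_0^T c_z(t)\,v_U[\nu_{z'}](t)\,dt,\qquad \nu_z=g(h_z),\qquad c_z=h_z'^2\,I'(h_z). \tag{6}$$

This is the gradient in Eq. (18a) of Ref. [4], and $c_z$ is its postsynaptic factor. By the Cauchy–Schwarz inequality, the largest first-order gain allowed by (4) is $C\,S(\pi)$, where

$$S(\pi)^2=\langle G^2\rangle-\langle G\rangle^2. \tag{7}$$

At weak coupling, a stimulus is thus described by $(\nu,c,T)$. We call it *admissible* if $0\le\nu\le\nu_{\max}$ and $c$ is bounded and nonnegative. For the exponential activation, $c=\beta^3h'^2\nu$ is always nonnegative, and any $\nu>0$ and $c\ge0$ arise from a suitable $h$. For the sigmoid, $c\ge0$ whenever $\nu\le g_M/3$.

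## III. Results

We first bound the advantage of associative STP at weak coupling. We then construct a ring stimulus that attains the bound, and finally turn to recurrent networks at finite coupling. The appendices contain the complete proofs.

### A. The largest advantage at weak coupling

#### 1. Definition and main bound

A single common release probability is too weak a benchmark. Suppose that all neurons receive the same informative input. A homogeneous profile then has $S=0$, whereas a random mixture of $U=0$ and $U=1$ has $S>0$. The ratio is infinite although nothing has been associated.

We therefore define the *associative advantage* $\Gamma$ as the smallest number such that

$$\sup_{\pi\ \text{associative}}S(\pi)\ \le\ \Gamma\sup_{\pi\ \text{non-associative}}S(\pi)$$

for every admissible stimulus. Put

$$L=\ln\max(1,\nu_{\max}\tau_d),\qquad M=\max\big\{\bar U^{-1/2},\ \min(\sqrt L,\,D)\big\}.$$

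**Theorem 1.** *For all $\bar U\le1/2$, $D\ge1$ and $\nu_{\max}>0$,*

$$M/17\ \le\ \Gamma\ \le\ 3M.$$

*If $\bar UL\to\infty$ and $D^2/L\to\infty$, then*

$$\Gamma=\Big(\frac2e+o(1)\Big)\sqrt L .$$

*The upper bounds are achieved by a frozen profile. The lower bounds hold for traveling waves, with $U$ a function of the offset $z-z'$.*

#### 2. Broad tuning to release probability

Fix a pair $(z,z')$ for which $G$ is not identically zero, and regard $G(U)$ as a tuning curve. Let $G_*$ be its maximum on $[0,1]$ and $U_*$ its largest maximizer.

**Lemma 1.** *For every admissible stimulus:*

*(a) $U_*\ge e^{-L}$.*

*(b) If $U_*<1$, then $G(U)\ge G_*\,\varphi(U/U_*)$ on $[0,1]$, where $\varphi(y)=ye^{1-y}$. If $U_*=1$, then $G(U)\ge G_*U$.*

*(c) $G(U)\ge G_*/D$ for all $U\ge U_*$.*

These three facts, proved in Appendix A, explain the form of Theorem 1. On the axis $\ln U$, the optimum lies in an interval of length $L$, and no stimulus makes the peak narrower than a fixed width. A log-uniform population therefore has a fraction of order $1/L$ of its synapses near the optimum. Concentrating the weights on that fraction costs a factor of order $\sqrt L$ in norm. Part (c) offers an alternative: overshooting the optimum costs at most a factor $D$.

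#### 3. One distribution for all stimuli

For $\ell\ge0$ and $0<\sigma<1/(\ell+2.5)$, define

$$\mu_{\ell,\sigma}=p_0\,\delta_0+\sigma\Big[1.1\,\delta_{e^{-\ell}}+\mathbf 1_{(e^{-\ell},1)}(U)\frac{dU}{U}+1.4\,\delta_1\Big],\qquad p_0=1-\sigma(\ell+2.5), \tag{8}$$

where $\delta_x$ is the point mass at $x$. This is a log-uniform law with corrections at its endpoints and a fraction $p_0$ of silent synapses. Its mean is $\sigma(2.4+0.1e^{-\ell})\le2.5\sigma$.

**Proposition 1.** *For $\ell=L$, every admissible stimulus and every profile $\pi$,*

$$S(\pi)^2\le\Big(\frac{4}{e^2\sigma}+\frac4{p_0}\Big)S(\mu_{\ell,\sigma})^2. \tag{9}$$

*Moreover, some law $\mu$ of the form (8), depending only on $(\bar U,L,D)$, meets the budget and satisfies $S(\pi)\le\Gamma_+S(\mu)$ for all such stimuli and profiles, where*

$$\Gamma_+^2=\min\Big\{\frac{1.36}{\bar U}+\Big(\frac2e\sqrt{L+2.5}+2\Big)^2,\ \ \max\Big(\frac{1.36}{\bar U}+8,\ 4D^2\Big)\Big\}. \tag{10}$$

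Figure 1 of Ref. [4] has a peak rate of $10e^4\approx546$ Hz and $\tau_d=0.5$ s, so $L\approx5.61$. With that paper's budget $\bar U=0.15$, taking $\sigma=0.06$ in (9) gives $\Gamma\le4.11$.

For feedforward projections, the same factor applies at every coupling strength.

**Corollary.** *Suppose that the presynaptic rates in (1) are prescribed and at most $\nu_{\max}$, that $g$ is exponential, and that $h$ and $h'$ are bounded. For any profile with bounded, balanced weights of norm $C$, the frozen law $\mu$ of Proposition 1 attains at least the same $J$ with balanced weights of norm at most $\Gamma_+C$.*

Both statements are proved in Appendix B.

### B. Case Study: A Traveling Sawtooth on a Ring

#### 1. Settings

To defeat every non-associative profile, a single stimulus must require many different release probabilities at the terminals of each axon. Let

$$\nu(t)=\nu_{\max}e^{\lambda t}\quad(-T<t\le0), \tag{11}$$

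extended with period $T$. For the exponential activation, this rate is produced by a sawtooth input. Let $c(t)$ be a $T$-periodic rectangular pulse of unit area ending at $t=0$, so that the encoded parameter acts briefly at the peak. Both waveforms travel around the ring:

$$\nu_z(t)=\nu(t-z/\omega),\qquad c_z(t)=c(t-z/\omega),\qquad \omega=2\pi/T.$$

#### 2. Release probability as a delay

If recovery is neglected, a synapse on the ramp releases at the rate $\lambda ye^{-y}$, where $y=U\nu(t)/\lambda$. The height and shape of this pulse do not depend on $U$. Changing $U$ only moves it in time, by $-\lambda^{-1}\ln U$.

An associative profile can align each pulse with the informative moment of its target. Write $\Delta z=z-z'$, $k=\lambda\tau_d$ and $L_k=\ln(\nu_{\max}\tau_d/k)$, and set

$$U(\Delta z)=\frac{\lambda}{\nu(\Delta z/\omega)}\quad\text{for }-\frac{L_k}{\lambda}\le\frac{\Delta z}{\omega}\le0,\qquad U=0\ \text{ otherwise}. \tag{12}$$

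The active connections are anti-causal, in agreement with the bias found in Ref. [4], and their release probability grows exponentially with the lag. A fixed value of $U$, in contrast, is well timed on only about one of the $L_k$ e-folds of the ramp. Appendix C makes this comparison rigorous, with recovery included.

**Proposition 2.** *For every $0<k<\nu_{\max}\tau_d$, traveling sawtooth stimuli give*

$$\Gamma\ \ge\ \frac2e\,\frac{\sqrt{L_k}}{\big(1+k/D\big)\big(1+4\sqrt{L_k+1/2}\,/k\big)}. \tag{13}$$

*Sawtooth stimuli with vanishing peak rate give $\Gamma\ge\bar U^{-1/2}$.*

The second bound equals 2.58 for $\bar U=0.15$. It is reached as depression disappears, and comes entirely from placing the release budget on the useful pairs.

### C. Recurrent networks at finite coupling

We now keep the full recurrent dynamics (1). Let $g$ be the sigmoid used in the recurrent simulations of Ref. [4], and start the network from rest. Fix $g$, the time constants, $\bar U$, the duration $T$ and any $C>0$. A stimulus is now any bounded measurable input with $|h'|\le1$. No sign condition is imposed on $I'$.

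Let $J_{\rm A}(C)$ and $J_{\rm N}(C)$ be the suprema of $J$ under (4) over associative and non-associative networks. The factor by which weights must grow to compensate for the loss of associativity is

$$K(\delta)=\inf\big\{K\ge0:\ J_{\rm N}(KC)\ge J_{\rm A}(C)-\delta\ \text{ for every stimulus}\big\}.$$

**Theorem 2.** *Let $n_\delta=\ln(1/\delta)/\ln\ln(1/\delta)$. As $\delta\to0$ with all other parameters fixed,*

$$\frac1{15}\sqrt{\frac{n_\delta}{\bar U}}\ \le\ K(\delta)\ \le\ (1+o(1))\sqrt{\frac{n_\delta}{\bar U}}.$$

*The upper bound is achieved by a frozen profile. In particular, no finite factor gives $J_{\rm N}(KC)\ge J_{\rm A}(C)$ for all stimuli.*

For the upper bound, we interpolate the response of each synapse from $n$ fixed release probabilities. The resulting frozen network has at most $\sqrt{n/\bar U}$ times the original weight norm. It reproduces the membrane potentials on $[0,T]$ with root-mean-square error $e^{-n\ln n+O(n)}$. Its weights do not depend on the input, so the approximation covers spontaneous as well as evoked activity.

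For the lower bound, we construct an associative network that holds every neuron at the maximum of $I$. Any competitor with nearly the same information must reproduce $n$ different synaptic transients in $n$ groups of neurons. It must do so with the same distribution of $U$ in every group, and this forces large weights. Appendix D gives both arguments.

## IV. Discussion

The information advantage reported in Ref. [4] can be made arbitrarily large, even against the best non-associative profile, but it grows slowly. At weak coupling, with admissible stimuli and a fixed budget, it grows at most as the square root of the logarithm of the peak rate. For the parameters considered above, its largest value is less than 1.6 times what budget placement alone achieves on a favorable stimulus without depression. A heterogeneous frozen profile such as (8) would therefore be a useful control in simulations, because it separates the benefit of association from the benefit of diversity.

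Theorem 1 also gives diversity a normative role. In the logarithmic regime, the nearly log-uniform law (8) has asymptotically the best worst-case gain ratio of any non-associative strategy, including strategies that know the stimulus. This complements the temporal-basis proposal of Barri et al. [9], and is qualitatively consistent with the broad range of release probabilities at hippocampal synapses [10].

Several ingredients have precedents. Depression is known to shift response timing [11], and logarithmically spaced exponents are standard in approximation by exponential sums [12]. A frozen profile is a random-feature model. Bach [13] studied optimal feature distributions, and Yehudai and Shamir [14] proved that random features need many units or large weights to imitate a learned neuron in high dimension. The averaging step in Appendix D3 is in the spirit of optimal design [15]. These works do not treat the ratios studied here.

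The analysis has several limitations. It concerns mean-field equations, a quadratic weight cost and depression without facilitation. The lower bounds use designed stimuli, and the regime in which $2/e$ is the exact constant lies far above physiological rates; at realistic rates the explicit bound (9) is the relevant statement. In Theorem 2, how small $\delta$ must be depends on the fixed parameters, including $C$ and $T$. Finally, we compare optimal networks, so any benefit from the speed of associative STP is outside these bounds.

## Appendix A: Tuning curves (Lemma 1)

**Part (a).** We have $\mathbb E\Lambda_t\le\nu_{\max}\tau_d\le e^L$. Two nonincreasing functions of the same random variable have nonnegative covariance. Hence (3) gives

$$\partial_U(Ud)=\mathbb E\big[(1-U\Lambda_t)e^{-U\Lambda_t}\big]\ge(1-Ue^L)\,\mathbb E\,e^{-U\Lambda_t}.$$

Since $c$, $\epsilon$ and $\nu$ are nonnegative, $G$ is nondecreasing on $[0,e^{-L}]$. Its largest maximizer is therefore at least $e^{-L}$.

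**Part (b).** By (3) and (6), $F(U)=G(U)/U$ is the Laplace transform of a finite positive measure on $[0,\infty)$. It is nonincreasing, and it is log-convex by Hölder's inequality. If $U_*=1$, monotonicity gives $G(U)\ge UG_*$. If $U_*<1$, then $G'(U_*)=0$, so $(\ln F)'(U_*)=-1/U_*$. A convex function lies above its tangent, so $F(U)\ge F(U_*)e^{1-U/U_*}$. Multiplying by $U$ proves the claim.

**Part (c).** Let $\hat d$ be given by (3) with $\tau_m$ in place of $\tau_d$. Then

$$\hat d/D\le d\le\hat d.$$

The first inequality follows from $\tau_d^{-1}e^{-s/\tau_d}\ge D^{-1}\tau_m^{-1}e^{-s/\tau_m}$ for $s\ge0$. The second holds because an exponential time with mean $\tau_d$ is $D$ times one with mean $\tau_m$.

The bounded function $q=1-\hat d$ solves $\dot q=-q/\tau_m+U\nu\hat d$, so $q=\epsilon*(U\nu\hat d)$. It follows that $q/D\le v_U\le q$. By (3), $q$ is nondecreasing in $U$. Thus $v_U\ge v_{U_*}/D$ for $U\ge U_*$, and integration against $c_z\ge0$ completes the proof. ∎

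## Appendix B: The frozen distribution

### 1. Two variance inequalities

If a random variable $X$ vanishes outside an event of probability $q$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}X\ge(1-q)\,\mathbb EX^2. \tag{B1}$$

Next, suppose that $0\le Y\le X$ and that $X=0$ on an event $E$ of probability $p>0$. Let $A=\mathbb EY^2>0$ and $B=\mathbb EY$. The variable $Y-(B/p)\mathbf 1_E$ has mean zero, variance $A+B^2/p$, and covariance at least $A$ with $X$. Therefore

$$\frac1{\operatorname{Var}X}\le\frac1A+\frac{(B/A)^2}{p}. \tag{B2}$$

### 2. Moments of the lower envelope

Fix a pair with $U_*\ge e^{-\ell}$. Let $\Phi(U)=\varphi(U/U_*)$ if $U_*<1$, and $\Phi(U)=U$ otherwise. We claim that

$$A:=\int\Phi^2d\mu_{\ell,\sigma}\ge\frac{e^2}4\sigma,\qquad B:=\int\Phi\,d\mu_{\ell,\sigma}\le3.51\,\sigma\le2A. \tag{B3}$$

If $U_*=1$, direct integration gives $A\ge1.9\sigma$ and $B\le2.5\sigma$, which suffices.

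If $U_*<1$, substitute $y=U/U_*$. The two endpoint atoms lie at $y_-=e^{-\ell}/U_*\le1$ and $y_+=1/U_*>1$. Over the whole half-line, $\int\varphi^2dy/y=e^2/4$. The two omitted tails are

$$\int_0^{y_-}\varphi^2\frac{dy}y=\varphi(y_-)^2\,\frac{e^{2y_-}-1-2y_-}{4y_-^2}\le\frac{e^2-3}4\,\varphi(y_-)^2,$$

$$\int_{y_+}^\infty\varphi^2\frac{dy}y=\varphi(y_+)^2\,\frac{1+2y_+}{4y_+^2}\le\frac34\,\varphi(y_+)^2.$$

Since $(e^2-3)/4<1.1$, the atoms compensate for both tails. This proves the bound on $A$.

Similarly, $\int_0^\infty\varphi\,dy/y=e$. The omitted tails are $e(1-e^{-y_-})\ge\varphi(y_-)$ and $e^{1-y_+}$. Using $\varphi\le1$,

$$B/\sigma\le e+0.1+\max_{y\ge1}\,(1.4y-1)e^{1-y}=e+0.1+1.4e^{-5/7}<3.51.$$

### 3. Proof of Proposition 1

Apply (B2) under $\mu=\mu_{\ell,\sigma}$, with $X=G/G_*$, $Y=\Phi$ and $E=\{U=0\}$. Lemma 1(b) and (B3) show that every pair with $U_*\ge e^{-\ell}$ satisfies

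$$G_*^2\le\Big(\frac4{e^2\sigma}+\frac4{p_0}\Big)\operatorname{Var}_\mu G. \tag{B4}$$

Pairs with $G\equiv0$ satisfy this trivially. For any profile, $S(\pi)^2\le\langle G_*^2\rangle$. By the law of total variance, $S(\mu)^2\ge\langle\operatorname{Var}_\mu G\rangle$. When $\ell=L$, Lemma 1(a) makes (B4) valid for all pairs, and averaging gives (9).

For the first term in (10), keep $\ell=L$. Put $\alpha=2/e$, $m=L+2.5$ and $\sigma_0=\alpha/[\sqrt m(\alpha\sqrt m+2)]$. Then

$$\frac{\alpha^2}{\sigma_0}+\frac4{1-\sigma_0m}=(\alpha\sqrt m+2)^2.$$

The choice $\sigma=\min(\sigma_0,\bar U/2.5)$ meets the budget. It increases the factor in (9) by at most $2.5\alpha^2/\bar U<1.36/\bar U$.

For the second term, take $\sigma=\bar U/2.5$ and $\ell=1.25/\bar U-2.5\ge0$, so that $p_0=1/2$. Pairs with $U_*\ge e^{-\ell}$ satisfy (B4) with a factor at most $1.36/\bar U+8$. For the other pairs, Lemma 1(c) gives $G\ge G_*/D$ at every nonsilent synapse. Then (B1) gives $G_*^2\le4D^2\operatorname{Var}_\mu G$. Averaging over pairs, and choosing the better of the two laws, proves (10). ∎

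### 4. Proof of the Corollary

Let $u$ be the potential of the given network. Define $G$ by (6), using the prescribed presynaptic rates and $c_z=h_z'^2I'(u_z)$, which is bounded and nonnegative. For the frozen network, choose $\tilde w$ to be a positive multiple of $G-\langle G\rangle_\mu$ with norm $\Gamma_+C$, or zero if $S(\mu)=0$. The function $I=\beta^2g$ is convex, so

$$\tilde J-J\ge\Big\langle\int_0^Tc_z(\tilde u_z-u_z)\,dt\Big\rangle=\langle\tilde wG\rangle_\mu-\langle wG\rangle_\pi\ge C\big[\Gamma_+S(\mu)-S(\pi)\big]\ge0.\qquad∎$$

## Appendix C: The traveling sawtooth

### 1. Reduction to one period

Write $v_U$ for the periodic response to (11), and $\|\cdot\|$ for the $L^2$ norm over one period. By (6), $G$ is the average of $v_U$ over an interval that ends at $t=\Delta z/\omega$ and has the width of the pulse.

Since $|\dot v_U|\le\nu_{\max}$, this average converges to $v_U(t)$ as the pulse narrows, uniformly in $t$ and $U$. Hence $S(\pi)$ converges uniformly in $\pi$. For a lower bound on $\Gamma$, we may therefore take $G=v_U(t)$, with $t$ uniform over a period. We then let $T\to\infty$.

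Under a non-associative profile, $t$ is independent of $U$. Thus

$$T\,S(\pi)^2\le\big\langle\|v_U\|^2\big\rangle. \tag{C1}$$

### 2. Non-associative profiles

Fix $U>0$. On the ramp, $y=U\nu(t)/\lambda$ satisfies $dy=\lambda y\,dt$. It increases from $y_0\le e^{L_k-\lambda T}$ to at most $e^{L_k}$. Equation (2) becomes

$$\partial_yd=\frac{1-d}{ky}-d.$$

Let $\tilde d$ solve this equation with $\tilde d(y_0)=1$. Comparison gives $d\le\tilde d\le1$ and $\tilde d\ge e^{-y}$. Therefore $\partial_y(e^y\tilde d)\le(e^y-1)/(ky)$. Integrating, and multiplying by $\lambda ye^{-y}$, yields

$$U\nu d\le e^{y_0}\lambda ye^{-y}+\frac{e^{-y}}{\tau_d}\sum_{j\ge1}\frac{y^{j+1}}{j\cdot j!}\le e^{y_0}\lambda ye^{-y}+\frac2{\tau_d}\min(1,y).$$

The last step uses $1/(j\cdot j!)\le\min\{2/(j+1)!,\ 1/j!\}$.

Changing variables from $t$ to $y$ gives $\|\lambda ye^{-y}\|^2\le\lambda/4$ and $\|\min(1,y)\|^2\le(L_k+1/2)/\lambda$. Convolution with $\epsilon$ multiplies the norm by at most $\tau_m$. Uniformly in $U$, we obtain

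$$\|v_U\|\le\frac{\tau_m\sqrt\lambda}2\Big(1+\frac{4\sqrt{L_k+1/2}}k+o(1)\Big). \tag{C2}$$

### 3. The associative profile

Profile (12) is active on a fraction $q=L_k/(\lambda T)$ of the pairs, so it meets the budget for large $T$. At an active offset $t$, its synapse has $y(s)=e^{-\lambda(t-s)}\le1$ for $-T<s\le t$.

Let $s\in[-T/2,t]$. On the event $\zeta\le T/2$ we have $U\Lambda_s\le y(s)\le1$. By (3), $d(s)\ge(1-e^{-T/(2\tau_d)})/e$. Uniformly over the active offsets,

$$v_U(t)\ge\frac{1-o(1)}e\int_{-T/2}^t\lambda e^{-(\lambda+1/\tau_m)(t-s)}ds=\frac{1-o(1)}e\,\frac{\lambda\tau_m}{1+k/D}.$$

Inequality (B1) now gives

$$\sqrt T\,S(\pi)\ge\frac{1-o(1)}e\,\frac{\tau_m\sqrt{\lambda L_k}}{1+k/D}.$$

Together with (C1) and (C2), this proves (13).

### 4. Vanishing depression

Fix any $\lambda>0$ and replace the peak rate in (11) by $\nu_1\le\nu_{\max}$. Let $V=\epsilon*\nu$. Jensen's inequality in (3) gives $e^{-\nu_1\tau_d}UV\le v_U\le UV$. By (C1), every non-associative profile has

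$$TS^2\le\langle U^2\rangle\|V\|^2\le\bar U\|V\|^2.$$

For the associative profile, take $U=1$ on $|t|\le\sqrt T$ and $U=0$ elsewhere. This meets the budget for large $T$. On $[-T/2,T/2]$, the function $V$ is bounded by a decaying exponential in $|t|$, uniformly for large $T$, while $\|V\|$ stays bounded away from zero. Thus (B1) gives

$$TS^2\ge(1-o(1))\,e^{-2\nu_1\tau_d}\|V\|^2.$$

Letting $T\to\infty$ and then $\nu_1\to0$ proves $\Gamma\ge\bar U^{-1/2}$. This completes Proposition 2. ∎

### 5. Proof of Theorem 1

*Upper bound.* Note that $M^2\ge1/\bar U\ge2$. If $\sqrt L\le D$, then $L\le M^2$, and the first term in (10) is at most $[1.36+(3/e+\sqrt2)^2]M^2<9M^2$. Otherwise $D\le M$, and the second term is at most $5.36M^2$.

*Lower bound.* If $L\le2$, then $M=\bar U^{-1/2}\le\Gamma$. If $L>2$, take $k=\sqrt L$. Then $L_k\ge0.81L$ and $L_k+1/2\le1.25L$, so (13) gives

$$\Gamma\ge\frac{0.12\sqrt L}{1+\sqrt L/D}\ge\frac1{17}\min(\sqrt L,D).$$

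Combining this with $\Gamma\ge\bar U^{-1/2}$ gives $\Gamma\ge M/17$.

*Leading constant.* If $\bar UL\to\infty$, then $L\to\infty$, and (10) gives $\Gamma\le(2/e+o(1))\sqrt L$. If also $D^2/L\to\infty$, take $k=L^{1/4}\min(D,L)^{1/2}$. Then $k/D\to0$, $\sqrt L/k\to0$ and $L_k/L\to1$. Equation (13) gives the matching lower bound. ∎

## Appendix D: Finite coupling (Theorem 2)

Constants implied by $O(\cdot)$ may depend on the fixed parameters. They do not depend on $n$, $\delta$, $K$ or the network.

### 1. Preliminaries

Put $Q=g_MT$. For rates in $[0,g_M]$ that vanish before time zero, (3) shows that the resources differ by at most $\int_0^t|\nu-\tilde\nu|$. Hence

$$\big|v_U[\nu](t)-v_U[\tilde\nu](t)\big|\le(1+Q)\int_0^t|\nu-\tilde\nu|\,ds,\qquad 0\le v_U\le Q. \tag{D1}$$

Let $\|\cdot\|_z$ be the root-mean-square norm over positions. Because $z'$ is independent of $z$, the Cauchy–Schwarz inequality gives

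$$|X(z',U)|\le f(z')\quad\Longrightarrow\quad\big\|\langle wX|z\rangle\big\|_z\le\langle w^2\rangle^{1/2}\|f\|_z. \tag{D2}$$

The sigmoid is Lipschitz. Picard iteration with (D1) and (D2) therefore gives a unique solution of (1).

Let $x_j=\cos\frac{(2j-1)\pi}{2n}$ for $j=1,\dots,n$, and let $l_j$ be the Lagrange basis polynomials at these nodes. In terms of the Chebyshev polynomials $P_m(\cos\vartheta)=\cos m\vartheta$, discrete orthogonality gives the classical formulas [16]

$$l_j(x)=\frac1n\Big[1+2\sum_{m=1}^{n-1}P_m(x_j)P_m(x)\Big],\qquad \sum_jl_j(x)=1, \tag{D3}$$

$$\sum_jl_j(x)^2=\frac1n\Big[1+2\sum_{m=1}^{n-1}P_m(x)^2\Big]\le2\qquad(|x|\le1). \tag{D4}$$

### 2. Upper bound

Let $\mu$ put mass $2\bar U/n$ at each point $\tilde U_j=(1+x_j)/2$, and the remaining mass at zero. Its mean is $\bar U$. Given an associative network $(\pi,w)$ satisfying (4), define

$$\tilde w(z,z',\tilde U_j)=\frac n{2\bar U}\big\langle w\,l_j(2U-1)\,\big|\,z,z'\big\rangle_\pi,\qquad \tilde w(z,z',0)=0.$$

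By (D3), $\langle\tilde w\rangle_\mu=\langle w\rangle_\pi=0$. By Jensen's inequality and (D4), $\langle\tilde w^2\rangle_\mu\le nC^2/\bar U$. The recurrent input in this frozen network is

$$\Big\langle w\sum_jl_j(2U-1)\,v_{\tilde U_j}[\tilde\nu_{z'}]\ \Big|\ z\Big\rangle_\pi.$$

This is the input of the original network, with $v_U$ replaced by its polynomial interpolant in $U$.

Since $\Lambda_t\le Q$, differentiation of (3) gives $|\partial_U^nv_U|\le Q^n(Q+n)$ on $[0,1]$. The interpolation error is therefore at most

$$E_n=\frac{Q^n(Q+n)}{n!}=e^{-n\ln n+O(n)}.$$

Equations (D1) and (D2), applied with the original weights, give

$$\|\tilde u(t)-u(t)\|_z\le CE_n+C(1+Q)\operatorname{Lip}(g)\int_0^t\|\tilde u(s)-u(s)\|_z\,ds.$$

By Grönwall's inequality, the left side is $O(E_n)$ on $[0,T]$, uniformly in the stimulus. Because $I$ is Lipschitz and $|h'|\le1$, we also have $|\tilde J-J|=O(E_n)$. For any fixed $\eta>0$, the choice $n=\lceil(1+\eta)n_\delta\rceil$ makes this smaller than $\delta$ for small $\delta$. This proves the upper bound.

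### 3. Lower bound

With $s=g(u)/g_M$, we have $I(u)=\beta^2g_Ms(1-s)^2$. Put $a=g_M/3$ and $u_*=g^{-1}(a)$. Then

$$I(u_*)-I(u)=\beta^2g_M\big(s-\tfrac13\big)^2\big(\tfrac43-s\big)\ge\frac{\beta^2}{3g_M}\big(g(u)-a\big)^2. \tag{D5}$$

Let $V_U=v_U[a\Theta]$ be the response to a step of rate $a$. We first construct test functions that distinguish these responses.

**Lemma 2.** *For large $n$, there are $U_1,\dots,U_n\in(0,1)$ and functions $\psi_j$ on $[0,T]$ with $\sup|\psi_j|\le e^{n\ln n+O(n)}$, such that $p_j(U)=\int_0^T\psi_jV_U\,dt$ satisfies*

$$\sum_jp_j(U)^2\le2U\quad(0\le U\le1),\qquad \frac1n\sum_jp_j(U_j)\ge\frac13.$$

*Proof.* Solving (2) for the step input gives

$$\ddot V_U+\dot V_U/\tau_m=Ua\,\dot d=-(Ua)^2e^{-t/\tau_d-Uat}.$$

For a smooth $\chi$ with compact support in $(0,T)$, set $\psi=-a^{-2}(\partial_t^2-\tau_m^{-1}\partial_t)(\chi e^{t/\tau_d})$. Integration by parts yields

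$$\int\psi V_U\,dt=U^2\int\chi(t)e^{-Uat}dt. \tag{D6}$$

Fix a smooth $\chi_0\ge0$ of unit integral, supported in $(0,\min(T/2,\,0.1/a))$. Its transform $\hat\chi_0(U)=\int\chi_0e^{-Uat}dt$ lies in $[0.9,1]$. Put

$$b=\frac T{2n},\qquad \xi=e^{-Uab},\qquad x(U)=\frac{2\xi-1-e^{-ab}}{1-e^{-ab}}.$$

The map $x$ is a bijection from $[0,1]$ to $[-1,1]$. Define $U_j$ by $x(U_j)=x_j$. Expand $l_j(x(U))=\sum_{m<n}\gamma_{jm}\xi^m$, and let $\psi_j$ correspond to $\chi_j(t)=\sum_m\gamma_{jm}\chi_0(t-mb)$. By (D6),

$$p_j(U)=U^2\,\hat\chi_0(U)\,l_j(x(U)).$$

Equation (D4) gives $\sum_jp_j^2\le2U^4\le2U$. As $n\to\infty$, $x(U)\to1-2U$ uniformly, so $n^{-1}\sum_jU_j^2\to3/8$. Since $0.9\cdot3/8>1/3$, the second inequality follows.

It remains to bound $\psi_j$. The Chebyshev recurrence shows that the absolute coefficients of $P_m$ sum to at most $3^m$. By (D3), those of $l_j$ sum to at most $2\cdot3^n$. Substituting the expression for $x$ in terms of $\xi$ gives

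$$\sum_m|\gamma_{jm}|\le2\Big(\frac{12}{1-e^{-ab}}\Big)^n=e^{n\ln n+O(n)}.$$

The function $\chi_0$ is fixed, so $\sup|\psi_j|$ obeys a bound of the same form. ∎

*The stimulus.* Choose disjoint arcs $Z_1,\dots,Z_n$, each containing a fraction $2\bar U/n$ of the neurons, and put $w_*=C/\sqrt{2\bar U}$. Define

$$h_z(t,\theta)=u_*+\theta-\tfrac12w_*V_{U_j}(t)\quad(z\in Z_j),$$

and $h_z=u_*+\theta$ elsewhere. We evaluate $J$ at $\theta=0$.

*The associative network.* A neuron in $Z_j$ receives synapses with $(U,w)=(U_j,w_*)$ from one half of the ring, and with $(U,w)=(0,-w_*)$ from the other half. All remaining synapses have $U=w=0$. The constraints (4) hold, and $u\equiv u_*$ solves (1). By (D5), $J_{\rm A}(C)=TI(u_*)$.

*An arbitrary competitor.* Set $n=\lfloor n_\delta/3\rfloor$, and suppose that $J_{\rm N}(KC)\ge J_{\rm A}(C)-\delta$. We may assume $K\le\sqrt{n_\delta/\bar U}$, since otherwise there is nothing to prove. Choose a non-associative network with weight norm at most $KC$ and $J\ge TI(u_*)-2\delta$. From here on, $u$, $\nu$, $w$ and the brackets refer to this network.

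By (D5), $\nu-a$ has $L^2$ norm $O(\sqrt\delta)$ over positions and time. By (D1) and (D2), $u-u_*$ has $L^2$ norm $O(1+K)$. Since $g$ is increasing and $g'(u_*)>0$, there is a constant $\kappa$ such that

$$|u-u_*|\le\kappa\,(1+|u-u_*|)\,|g(u)-a|\qquad\text{for all real }u.$$

The Cauchy–Schwarz inequality then gives $\langle\int_0^T|u_z-u_*|\,dt\rangle=O((1+K)\sqrt\delta)$.

For $z\in Z_j$, Eq. (1) can be rearranged as

$$\langle wV_U|z\rangle-\tfrac12w_*V_{U_j}=(u_z-u_*)-\big\langle w\,(v_U[\nu_{z'}]-V_U)\,\big|\,z\big\rangle. \tag{D7}$$

By the preceding estimates, (D1) and (D2), the right side has $L^1$ norm $O((1+K)\sqrt\delta)$ over positions and time.

Multiply (D7) by $\psi_j(t)$, integrate over $t$ and $z\in Z_j$, and sum over $j$. Our choice of $n$ gives $\sup|\psi_j|\le\delta^{-1/3-o(1)}$, so the right side contributes $o(1)$. By Lemma 2,

$$\sum_j\big\langle\mathbf 1_{Z_j}(z)\,w\,p_j(U)\big\rangle\ge\frac{w_*\bar U}3-o(1)=\frac{C\sqrt{\bar U}}{3\sqrt2}-o(1). \tag{D8}$$

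Finally, $U$ is independent of $z$ in a non-associative profile, and the arcs are disjoint. The left side of (D8) is therefore at most

$$KC\Big(\frac{2\bar U}n\sum_j\langle p_j(U)^2\rangle\Big)^{1/2}\le KC\Big(\frac{2\bar U}n\cdot2\langle U\rangle\Big)^{1/2}\le\frac{2KC\bar U}{\sqrt n}.$$

It follows that

$$K\ge\frac{1-o(1)}{6\sqrt2}\sqrt{\frac n{\bar U}}=\frac{1-o(1)}{6\sqrt6}\sqrt{\frac{n_\delta}{\bar U}}.$$

Since $6\sqrt6<15$, this completes the proof of Theorem 2. ∎
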